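\documentclass[11pt]{article}
\usepackage[numbers,sort&compress]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage{hyperref}
\providecommand{\keywords}[1]{\textbf{Keywords:} #1}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\newcommand{\F}{\mathbb F_2}
\newcommand{\Z}{\mathbb Z}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\capa}{cap}

\title{A 44-Addition Lower Bound, in Any Basis, for Rank-23\\ $3\times3$ Matrix Multiplication over $\Z$ and $\F$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove that every bilinear rank-23 scheme for $3\times3$ matrix multiplication with constants in $\Z$ or $\F$ needs at least $44$ additions, even when changes of basis are free. The best known scheme in this model uses $51$. To our knowledge, the best bound previously available in this model was a counting bound of $23$; the recent bound of $50$ concerns the standard basis. Our proof uses a published, computer-verified table of tensor ranks and no further computation.
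\end{abstract}

\keywords{matrix multiplication; additive complexity; alternative basis; lower bounds; substitution method}

\section{Introduction}
A fast matrix multiplication algorithm saves multiplications and pays for them in additions. When a small scheme is applied recursively, its number of multiplications (the rank) fixes the exponent, and its number of additions fixes the leading constant. Both are settled for Strassen's $2\times2$ problem \citep{strassen}: the rank is 7, and Karstadt and Schwartz \citep{ks} showed that 12 additions are then necessary and sufficient if the basis may be changed for free. For $3\times3$ matrices, Laderman \citep{laderman} reached rank 23 in 1976, and Tomar \citep{tomar} has now proved this optimal over $\F$ and $\Z$. The additive cost is still unknown.

Stapleton \citep{stapleton} lowered that cost from 62 \citep{mw} to 60 without a change of basis, beating the 61 obtained with one \citep{sv}. He also noted that he knew of no nontrivial lower bound. In the standard basis, the record has since fallen to 59 \citep{mws}, 58 \citep{perminov}, 56 \citep{sun} and 55 \citep{side55,ki}. With a free change of basis it has fallen to 52 \citep{nielsen} and 51 \citep{sp,side51}.

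Less is known from below. Tomar, Rousseau and Rudich \citep{trr} showed by computer search that 50 additions are necessary over $\F$ and $\Z$ in the standard basis. For an alternative-basis scheme, this bounds the cost of the scheme together with its conversions. It does not bound the cost per recursive step, which omits the conversions. For that cost, Sidebottom \citep{side51} proved 51 optimal within a database of 17,376 schemes and asked for a structural lower bound. His counting bound is $d_A+d_B+d_C-13$, where $d_A,d_B,d_C$ are the numbers of distinct factors on the three sides. By \citep{tomar} each of these is at least 12, which gives 23 for an arbitrary scheme.

We raise this to 44 for all schemes over $\Z$ and $\F$. We do not find a scheme that beats 55 or 51. Our result narrows the gap from below, in the model where the basis is free.

\section{Proof Pipeline Overview}
A \emph{rank-23 scheme} is an identity
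\[
AB=\sum_{k=1}^{23}u_k(A)\,v_k(B)\,w_k,
\]
where $u_k,v_k$ are linear forms and the $w_k$ are $3\times3$ matrices. An \emph{alternative-basis program} for it has three linear stages. The first computes the $u_k(A)$ from nine freely supplied linear forms in $A$. The second does the same for $B$. The third combines the 23 products into nine values, from which $AB$ is recovered by a free linear map. An addition computes $\alpha x+\beta y$ for constants $\alpha,\beta$, and multiplication by a constant is free.

\begin{theorem}\label{thm:main}
Consider an alternative-basis program for a rank-23 scheme whose constants, including those of the basis changes, lie in $\Z$ or in $\F$. Each input stage uses at least $10$ additions, and the output stage uses at least $24$. The program therefore uses at least $44$ additions.
\end{theorem}

Until Section~\ref{sec:final} we fix a rank-23 scheme over $\F$. Let $V$ be the 9-dimensional space of linear forms in $A$. A \emph{triple} is a set of three distinct nonzero forms with sum zero. A \emph{frame} is a set of nonzero forms that contains every $u_k$ and whose linear relations are generated by the triples it contains. A first stage with $L$ additions gives a frame with at most $9+L$ forms, so our main task is the following.

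\begin{theorem}\label{thm:frame}
Every frame of a rank-23 scheme over $\F$ has at least $19$ forms.
\end{theorem}

The triples of an 18-form frame make up one cycle with trees attached. We bound the number of products that each part of this structure can carry, and an averaging argument around the cycle leaves three patterns. A substitution argument on the $v_k$ and $w_k$ then excludes all three.

\section{Substitution Bounds Overview}
We identify forms with their coefficient matrices, and matrices with $\F^3\otimes\F^3$. The scheme is equivalent to the identity
\begin{equation}\label{eq:T}
\sum_k u_k(Y)\,w_k\otimes v_k=T(Y):=\sum_{i,j,l}Y_{ij}\,(e_i\otimes e_l)\otimes(e_j\otimes e_l)
\qquad\text{for all }Y.
\end{equation}
As a $9\times9$ matrix, $T(Y)$ has rank $3\rank Y$. The \emph{products of $Y$} are those with $u_k(Y)=1$, and their number is the \emph{weight} of $Y$. The \emph{load} $m(S)$ of a set $S$ of forms is the number of $k$ with $u_k\in S$. A form of load $0$, $1$ or $2$ is \emph{unloaded}, \emph{single} or \emph{doubled}.

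A \emph{band} is a space $P\otimes\F^3$ or $\F^3\otimes P$. It is \emph{narrow} if $\dim P=1$ and \emph{wide} if $\dim P=2$. A \emph{block} is a space $P\otimes Q$ with $\dim P=\dim Q=2$, and a \emph{cross} is the 5-dimensional annihilator of a block. Any two blocks share a nonzero matrix, so two crosses never span $V$. We write $X_0$ for the upper-left block and $H=\langle e_1,e_2\rangle\otimes\F^3$.

For a subspace $S\subseteq V$, let $R(S)$ be the rank of matrix multiplication with $A$ restricted to $S^\perp$. Products with $u_k\in S$ vanish there, so
\begin{equation}\label{eq:sub}
m(S)\le 23-R(S).
\end{equation}
This form of the substitution method is used in \citep{wang,yang,tomar}. Wang \citep{wang} sorted the subspaces into 496 classes under transposition and multiplication by invertible matrices on either side. These operations preserve $R$ and act on schemes. Rudich--Rousseau and Tomar proved the following bounds and verified them in Lean.

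\begin{fact}[\citep{rr,tomar}; see {\citep[Table 1]{trr}}]\label{fact}
Over $\F$, the rank $R(S)$ satisfies these bounds, apart from the stated number of exceptional classes.
\begin{center}
\begin{tabular}{lcccccccc}
\toprule
$\dim S$ & 0&1&3&4&5&6&7&8\\
\midrule
$R(S)\ge$ &23&21&17&15&12&9&6&3\\
exceptional classes &0&0&1&3&1&0&0&0\\
their rank &&&15&14&11&&&\\
\bottomrule
\end{tabular}
\end{center}
\end{fact}

We identify the exceptions in Appendix~\ref{app}. In dimension 3 they are the narrow bands, and in dimension 5 the crosses. In dimension 4, two classes contain a narrow band, and the third is that of $(X_0+\langle e_3\otimes e_3\rangle)^\perp$.

In particular, no factor is zero, every form has load at most 2, and a narrow band has load at most 8. By the cyclic symmetry of matrix multiplication, statements about the $u_k$ of all schemes also hold for the $v_k$ and the $w_k$.

We also use a standard observation. If $A$ is restricted to a subspace of $P\otimes Q$, then in a \emph{shortest} decomposition of the restricted problem
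\begin{equation}\label{eq:short}
w_k\in P\otimes\F^3\quad\text{and}\quad v_k\in Q\otimes\F^3\quad\text{for every term.}
\end{equation}
Otherwise a suitable projection onto one of these spaces would delete a term.

\begin{lemma}\label{lem:bands}
\textup{(a)} A wide band contains at most $13$ of the $u_k$, at most $13$ of the $v_k$, and at most $13$ of the $w_k$.

\textup{(b)} A $4$-dimensional subspace of load $9$ lies in a cross of load $12$.
\end{lemma}

\begin{proof}
(a) By symmetry it suffices to treat the $u_k$. Suppose a wide band $S$ has load 14, the most that \eqref{eq:sub} allows. The other nine products form a shortest decomposition on the narrow band $S^\perp$. By \eqref{eq:short}, nine of the $w_k$ or nine of the $v_k$ lie in a narrow band, which is impossible.

(b) Call the subspace $S$. It is exceptional, and the other 14 products form a shortest decomposition on $S^\perp$. If $S$ contained a narrow band, then $S^\perp$ would lie in a wide band, and \eqref{eq:short} would contradict (a). So we may assume $S^\perp=X_0+\langle e_3\otimes e_3\rangle$.

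Among the products of $e_3\otimes e_3$, choose three whose $v_k$ are independent modulo $H$. Restrict $A$ to $X_0$, and project all $v_k$ onto $H$ along these three. The remaining 11 of the 14 products give a shortest decomposition on $X_0$, so their $w_k$ lie in $H$.

Write $\bar w_k$ for $w_k$ modulo $H$. For $Y\in S^\perp$, only the three chosen products contribute to $\sum u_k(Y)\,\bar w_k\otimes v_k$. This sum has rank 3 for $Y=e_3\otimes e_3$, so their $\bar w_k$ are nonzero. It vanishes for $Y\in X_0$, so their $u_k$ vanish on $X_0$. The cross $X_0^\perp\supset S$ therefore has load 12.
\end{proof}

Call a space of matrices \emph{thin} if it is $P\otimes\F^3+\langle z\rangle$, where either $\dim P=1$, or $\dim P=2$ and $z=0$. A set of products is \emph{$w$-thin} if its $w_k$ lie in a thin space, and \emph{$v$-thin} if its $v_k$ do.

\begin{lemma}\label{lem:thin}
Remove a $w$-thin set and a $v$-thin set of products. Then the distinct forms $u_k$ of the remaining products are linearly dependent.
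\end{lemma}

\begin{proof}
Let the thin spaces be $P\otimes\F^3+\langle z\rangle$ and $Q\otimes\F^3+\langle z'\rangle$. Choose a plane $P^+\supseteq P$ such that $z\in P^+\otimes\F^3$ if $z$ has rank one modulo $P\otimes\F^3$. Choose $Q^+$ likewise.

Suppose the remaining forms are independent. Extend them to a basis of $V$, and let $Y$ be a member of the dual basis. At most two remaining products have $u_k(Y)=1$. By \eqref{eq:T}, the image of $T(Y)$ modulo the two thin spaces has rank at most 2.

Let $\bar Y$ be the image of $Y$ in $(\F^3/P)\otimes(\F^3/Q)$. Modulo $P\otimes\F^3$ and $Q\otimes\F^3$, the matrix $T(Y)$ has rank $3\rank\bar Y$. Factoring out $z$ and $z'$ lowers the rank by at most 2, so $\rank\bar Y\le1$. If $\bar Y=p\otimes q\ne0$, the rank falls below 3 only if the image of $z$ is a nonzero element of $p\otimes\F^3$, or that of $z'$ is a nonzero element of $q\otimes\F^3$. In every case $Y\in P^+\otimes\F^3+\F^3\otimes Q^+$. This hyperplane cannot contain the whole dual basis.
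\end{proof}

\begin{lemma}\label{lem:light}
Let $Y\ne0$ have weight $n\le6$. Then its products are $w$-thin or $v$-thin. Moreover:
\begin{enumerate}
\item[\textup{(a)}] If $n=3$, then $Y=p\otimes q$, and its products have $w_k\in p\otimes\F^3$ and $v_k\in q\otimes\F^3$.
\item[\textup{(b)}] If $n\le4$, they are both $w$-thin and $v$-thin.
\item[\textup{(c)}] If $n=5$, the same holds unless all their $w_k$, or all their $v_k$, lie in one space $p\otimes\F^3$.
\end{enumerate}
\end{lemma}

\begin{proof}
We have $3\rank Y\le n$. If $\rank Y=2$, then $n=6$, and the six $w_k$ span the column space of $T(Y)$, which is thin. If $Y=p\otimes q$, the spans of the $w_k$ and of the $v_k$ contain $p\otimes\F^3$ and $q\otimes\F^3$ respectively. Each span is thus thin if its dimension is at most 4. Each dimension is at most $n$, and by Sylvester's rank inequality their sum is at most $n+3$. All claims follow.
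\end{proof}

\section{End-to-End Elimination of a Nine-Addition Stage}
We prove Theorem~\ref{thm:frame} in four phases. Suppose a frame has at most 18 forms. It spans $V$. By adjoining sums of two of its forms, we may assume that it has exactly 18. Fix nine triples that form a basis of its relations; unless stated otherwise, ``triple'' now means one of these. Two triples share at most one form. Since 18 forms carry 23 products, at least five forms are doubled.

\subsection*{Phase 1 (capacities)}
Put $\capa(d)=\max(2d,\,3d-4)$. For $d=1,\dots,9$ its values are
\[
2,\ 4,\ 6,\ 8,\ 11,\ 14,\ 17,\ 20,\ 23.
\]
Call a cross \emph{heavy} if it has load 12.

\begin{lemma}\label{lem:cap}
A subspace $S$ of dimension $d$ has $m(S)\le\capa(d)$, unless $d\in\{4,5\}$, $m(S)=\capa(d)+1$, and $S$ lies in a heavy cross.
\end{lemma}

\begin{proof}
For $d\notin\{2,3\}$ this follows from \eqref{eq:sub}, Fact~\ref{fact} and Lemma~\ref{lem:bands}(b). For $d=3$ we need only exclude a narrow band of load 7 or 8. It contains at most four doubled forms. Adjoining a doubled form from outside gives a 4-dimensional space of load at least 9 that contains a narrow band. Load above 9 violates \eqref{eq:sub}, and load 9 was excluded in the proof of Lemma~\ref{lem:bands}(b). For $d=2$, adjoin a doubled form from outside $S$ and use the case $d=3$.
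\end{proof}

The incidence graph of the forms and triples is connected. Otherwise the forms would lie in two subspaces of dimensions $d$ and $9-d$, with total load at most $\max(2+20,\,4+17,\,6+14,\,9+12)<23$.

\subsection*{Phase 2 (no heavy cross)}
\begin{lemma}\label{lem:nocross}
There is no heavy cross. Hence $m(S)\le\capa(\dim S)$ for every subspace $S$.
\end{lemma}

\begin{proof}
Suppose there is one; by symmetry it is $\Omega=X_0^\perp$. The 11 products with $u_k\notin\Omega$ have $v_k,w_k\in H$, by \eqref{eq:short}. Reducing the $v_k$ modulo $H$ in \eqref{eq:T} therefore gives the following.
\begin{itemize}
\item[$(*)$] If $Y$ has third column $y\ne0$, then the $w_k$ of those products of $Y$ with $u_k\in\Omega$ span a space containing $y\otimes\F^3$. The same holds for the third row and the $v_k$.
\end{itemize}

\emph{Step 1: $\Omega$ contains at most three doubled forms.} Four doubled forms would be independent, since $\capa(3)=6$. Choose $Y\notin X_0$ on which they vanish. Say its third column is nonzero; the case of the third row is symmetric. By $(*)$, the other four products in $\Omega$ are $w$-thin. The 11 products outside $\Omega$ are $v$-thin. This contradicts Lemma~\ref{lem:thin}.

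Hence $\Omega$ contains at least nine loaded forms. They span $\Omega$, since a smaller space has load at most 9.

\emph{Step 2: the shape of the frame inside $\Omega$.} Call a triple \emph{outer}, \emph{crossing} or \emph{inner} if it has $0$, $1$ or $3$ forms in $\Omega$. Let $n\le9$ be the number of frame forms outside $\Omega$, and let $\ell$ be the number of outer triples.

The $n$ forms fall into classes modulo $\Omega$. These classes span the 4-dimensional space $V/\Omega$, and their relations are generated by the outer triples. Each class has load at most $\capa(6)-12=2$, so there are at least six classes. If there were exactly six, two three-term relations would generate their relations. If these two are disjoint, one has load at least 6, giving a 7-dimensional space of load at least 18. If not, some class lies in no relation, giving a hyperplane of load at least 21. Both are impossible. So there are at least seven classes, and $\ell\ge3$.

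Let $S$ be the span of the $n$ forms. Since $m(S)\ge11$, we have $5\le\dim S\le n-\ell$, and so $n\ge8$.

Suppose $n=8$. Then $\ell=3$, and three triples cannot connect eight forms. The spans of the components have dimensions adding up to at most 5. To carry load 11, one component must have dimension 4 and load 9. It lies in a cross $\Omega'$. The proper subspace $\Omega+\Omega'$ then has load at least 21, which is impossible.

Thus $n=9$, and $\Omega$ contains exactly nine frame forms, all loaded and three of them doubled. By connectedness there is a crossing triple. Its form in $\Omega$ is loaded and lies in $S$, so $m(S)\ge12$. As $S+\Omega=V$, the space $S$ is not a cross. Hence $\dim S=6$ and $\ell=3$.

The other six triples are inner or crossing. A crossing triple is determined by two forms in the same class. We have nine forms in at least seven classes, so there are at most three crossing triples. If there are three, they come from a single class of size three, and their sum is a three-term relation inside $\Omega$. In every case the nine forms in $\Omega$ satisfy four independent three-term relations. These generate all their relations, and for the rest of this proof we call them the triples of $\Omega$.

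These four triples connect the nine forms, since otherwise $m(\Omega)\le\max(9+2,\,6+4)$. Two intersecting triples have total load at most 6, so together they contain at most one doubled form. Triples through different doubled forms are therefore disjoint, and the four triples must be
\[
\{x_i,x_i',g_i\}\quad(i=1,2,3),\qquad\{g_1,g_2,g_3\},
\]
with the $x_i$ doubled and all other forms single.

\emph{Step 3: this shape is impossible.} Let $F_r=\langle A_{31},A_{32},A_{33}\rangle$ and $F_c=\langle A_{13},A_{23},A_{33}\rangle$. Then $\Omega=F_r+F_c$ and $F_r\cap F_c=\langle A_{33}\rangle$.

Choose $Y_i$ with value 1 on $x_i$ and $x_i'$ and value 0 on the other seven forms. Its third row or third column is nonzero, and it has exactly three products in $\Omega$. If its $(3,3)$ entry were zero, $(*)$ would put their three $v_k$ or their three $w_k$ in $H$. With the 11 already there, this contradicts Lemma~\ref{lem:bands}(a). So the entry is 1. By $(*)$ again, the three $w_k$ are independent modulo $H$, and so are the three $v_k$.

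Since $A_{33}(Y_i)=1$ for each $i$, we have $A_{33}=x_1+x_2+x_3+g$ with $g\in\{0,g_1,g_2,g_3\}$. After renumbering, $A_{33}=x_1+x_2+x$ with $x\in\{x_3,x_3'\}$.

Let $Y$ vanish on $x_1,x_2,x$. Then $Y_{33}=0$. Modulo these three forms, the other forms of $\Omega$ fall into the classes of $g_1,g_2,g_3$, with loads $2$, $2$ and at most $3$. As $Y$ is nonzero on at most two of these classes, the matrix $\sum_{u_k\in\Omega}u_k(Y)\,w_k\otimes v_k$ has rank at most 5. It differs from $T(Y)$ by an element of $H\otimes H$. If the third row and third column of $Y$ were both nonzero, it would have the block form $\left(\begin{smallmatrix}*&M\\M'&0\end{smallmatrix}\right)$ with $\rank M=\rank M'=3$, and so rank at least 6.

Each such $Y$ therefore annihilates $F_r$ or $F_c$. A vector space is not the union of two proper subspaces, so $\langle x_1,x_2,x\rangle$ equals $F_r$ or $F_c$. By symmetry, say it equals $F_c$. Then $x_1$ and $x_2$ are independent modulo $F_r$.

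Finally, write $\bar w_k\in\F^3$ for $w_k$ modulo $H$. By \eqref{eq:T}, the 12 tensors $u_k\otimes\bar w_k$ with $u_k\in\Omega$ span a space containing the 9-dimensional space $F_r\otimes\F^3$. Their images in $(\Omega/F_r)\otimes\F^3$ thus span at most three dimensions. But the four products at $x_1$ and $x_2$ have independent images, a contradiction.
\end{proof}

\subsection*{Phase 3 (reduction to three patterns)}
The incidence graph is connected and has 27 vertices and 27 edges, so it has exactly one cycle. Let this cycle pass through $c\ge3$ triples and $c$ forms. We call these forms \emph{joints}, and we call the third form of each cycle triple a \emph{leg}. The other $9-c$ triples form trees attached at the joints and legs.

A \emph{hanging tree} is a connected set of non-cycle triples that meets the remaining triples in a single form, its \emph{root}. Consider one with $j\le5$ triples. It spans at most $j+1$ dimensions. Its root and the forms outside it span at most $9-j$ dimensions. By Lemma~\ref{lem:nocross},
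\begin{equation}\label{eq:tree}
3j\le(\text{load without the root})\le(\text{load with the root})\le\capa(j+1).
\end{equation}
This excludes $j=3,4,5$. It follows that no hanging tree has more than two triples. Indeed, a smallest counterexample splits into two smaller hanging trees, either at its root or after deleting the only triple at its root, so it has at most $2+2+1$ triples.

For a joint or leg $x$, let $j(x)\le2$ be the number of triples in the whole tree attached at $x$. Write the load of that tree, including $x$, as $3j(x)+\varepsilon(x)$. Then
\[
0\le m(x)\le\varepsilon(x)\le2-j(x).
\]
Let $J$ and $E$ be the sums of $j$ and of $\varepsilon$ over the joints. The total load is 23 and $\sum_xj(x)=9-c$, so
\begin{equation}\label{eq:four}
\sum_{\text{legs }x}\bigl(3-\varepsilon(x)\bigr)-E=4.
\end{equation}

An \emph{arc} consists of $a$ consecutive cycle triples, where $0\le a<c$, together with their $a+1$ joints and all trees at their joints and legs. Its \emph{gain} is the sum of $3-\varepsilon$ over its legs minus the sum of $\varepsilon$ over its joints. An arc with $n$ triples in all has gain equal to $3n$ minus its load, and it spans at most $n+1$ dimensions. Hence
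\begin{equation}\label{eq:arc}
\text{gain}\ge3n-\capa(n+1)=\min(n,3)-2.
\end{equation}

\begin{lemma}\label{lem:E}
$E\ge3$.
\end{lemma}

\begin{proof}
The legs sum to zero. Together with their trees, they therefore span at most $8-J$ dimensions, and they carry load $23-3J-E$. If $J\le4$, this load is at most $20-3J$, so $E\ge3$.

Suppose $J\ge5$. The load is then at most $16-2J$, so $E+J\ge7$. Since $E+J\le2c$ and $c+J\le9$, we get $c=4$, $J=5$ and $E\ge2$. By \eqref{eq:four}, the four arcs with $a=1$ have total gain $4-E\le2$. But the four values of $j$ at the joints are at most 2 and sum to 5. Every two adjacent values therefore sum to at least 1, with equality at most once. By \eqref{eq:arc} the total gain is at least 3, a contradiction.
\end{proof}

We now encode the cycle as a cyclic sequence of nine \emph{slots} separated by nine \emph{gaps}. Each slot has a \emph{rise} and each gap has a \emph{drop}. Going around the cycle, the legs and joints contribute the following segments.
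\begin{itemize}
\item A leg $x$ gives $1+j(x)$ slots with positive integer rises summing to $3-\varepsilon(x)$, separated by gaps of drop 0.
\item A joint with $j=0$ gives one gap, of drop $\varepsilon$.
\item A joint with $j\ge1$ and $\varepsilon=0$ gives $j$ slots of rise 0 and the $j+1$ adjoining gaps, all of drop 0.
\item A joint with $j=\varepsilon=1$ gives one slot of rise 1 and its two adjoining gaps, each of drop 1.
\end{itemize}
An arc with $n$ triples then occupies $n$ slots, and its gain is its total rise minus its total drop. A \emph{window} of length $n$ consists of $n$ consecutive slots and the $n+1$ adjoining gaps. Its gain is defined in the same way.

A window of length $n\in\{2,3\}$ has gain at least $n-2$. To see this, adjust its two ends. If an end lies inside the segment of a leg, delete the part of that segment in the window. Deleting $i$ slots in total lowers the gain by at least $i$. If an end now lies in the segment of a joint, extend the window to include that whole segment, which leaves the gain unchanged. The result is an arc with at least $n-i$ triples. By \eqref{eq:arc} its gain is at least $n-i-2$, which proves the claim.

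Let $N$ be the total drop. It equals $E$ plus the number of joints with $j=\varepsilon=1$. By \eqref{eq:four} the total rise is $N+4$. Summing over the nine windows of length 3 gives
\[
9\le3(N+4)-4N=12-N.
\]
With Lemma~\ref{lem:E}, this forces $N=E=3$. So no joint has $j=\varepsilon=1$, and every window of length 3 has gain exactly 1. Write $\rho_i$ for the rise of slot $i$ and $d_i$ for the drop of the gap after it, with indices modulo 9. Then
\begin{equation}\label{eq:window}
\rho_i+\rho_{i+1}+\rho_{i+2}=1+d_{i-1}+d_i+d_{i+1}+d_{i+2}.
\end{equation}

Adding \eqref{eq:window} for $i$, $i+3$ and $i+6$ shows that the drops in each residue class modulo 3 sum to 1. There are thus three drops equal to 1, at cyclic distances $(1,1,7)$, $(1,4,4)$ or $(2,2,5)$. Place them as in Table~\ref{tab}.

A slot next to a positive drop has positive rise, so $\rho_1,\rho_2,\rho_3\ge1$ in all three cases. In the last two cases, \eqref{eq:window} gives $\rho_1=\rho_2=\rho_3=1$. In the first it gives $\rho_1+\rho_2+\rho_3=4$, while the window on slots 2 and 3 gives $\rho_2+\rho_3\ge3$. Up to reflection, $(\rho_1,\rho_2,\rho_3)=(1,2,1)$. Equation \eqref{eq:window} determines the remaining rises.

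\begin{table}[ht]
\centering
\begin{tabular}{lcccc}
\toprule
Pattern & gaps of drop 1 & $(\rho_1,\dots,\rho_9)$ & $J$ & pairs\\
\midrule
I & $1,2,3$ & $(1,2,1,1,1,0,0,1,0)$ & 3 & $(4,5)$\\
II & $1,2,6$ & $(1,1,1,1,0,1,1,0,1)$ & 2 & $(9,1),\ (3,4)$\\
III & $1,3,5$ & $(1,1,1,1,1,1,0,1,0)$ & 2 & $(2,3),\ (4,5)$\\
\bottomrule
\end{tabular}
\caption{The three patterns. A \emph{pair} is two adjacent slots of positive rise with drop 0 between them.}\label{tab}
\end{table}

\subsection*{Phase 4 (excluding the patterns)}
A set of frame forms that meets every triple in zero or two forms is the \emph{support} of a matrix: there is a $Y$ that is nonzero on exactly these frame forms. A \emph{leaf} is a form that lies on only one triple.

Legs outside the pairs carry no tree. Each pair has rises $(1,1)$, so by \eqref{eq:tree} it comes from one of the following:
\begin{enumerate}
\item[(i)] two doubled legs without trees, with an unloaded joint without a tree between them;
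\item[(ii)] an unloaded leg whose tree is one triple with two doubled leaves;
\item[(iii)] a single leg whose tree is one triple with one doubled and one single leaf.
\end{enumerate}
In (i) and (ii), the four products at the two doubled leaves are the products of a matrix of weight 4. In (iii), the two leaves support a matrix of weight 3.

A joint that carries a tree is unloaded, and its tree has load $3j$. Every triple of such a tree has a doubled leaf. For a triple with two leaves this follows from \eqref{eq:tree}. The only other case is the first triple of a path of two. There the second triple has load at most 4, which leaves load 2 for the leaf of the first.

Take all joints and all forms in their trees, omitting one doubled leaf from each tree triple. This set is the support of a matrix $Z$ of weight $E+J=3+J\le6$. We now choose a set $D$ of forms whose products, together with those of $Z$, are covered by a $w$-thin set and a $v$-thin set.

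\emph{Case A: at most one pair is of kind (iii).} If there is such a pair, let $D$ consist of its leg and its single leaf. By Lemma~\ref{lem:light}(a), the product at the leaf has $w_k\in p\otimes\F^3$ and $v_k\in q\otimes\F^3$ for some $p,q$. So the two products at $D$ are both $w$-thin and $v$-thin. If there is no such pair, let $D$ consist of the two doubled leaves of any one pair. The same conclusion then holds by Lemma~\ref{lem:light}(b). The products of $Z$ are thin on at least one side, and we use the other side for $D$.

\emph{Case B: two pairs are of kind (iii).} The pattern is II or III. Let $D$ consist of the two legs, their single leaves, and the joints at gaps 1 and 2 (pattern II) or at gap 3 (pattern III). This is the support of a matrix of weight 6 or 5, so its products are thin on at least one side.

Here $Z$ has weight 5, and we claim that its products are thin on both sides. Otherwise, by Lemma~\ref{lem:light}(c), all their $w_k$ (say) lie in one space $p\otimes\F^3$. Two joints carry a tree, each consisting of one triple. The leaves of each such triple support a matrix of weight 3 that shares a product with $Z$. By Lemma~\ref{lem:light}(a), the four products at the omitted doubled leaves also have $w_k\in p\otimes\F^3$. A narrow band would then contain nine of the $w_k$, which is impossible. This proves the claim.

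In both cases, Lemma~\ref{lem:thin} gives a nontrivial relation among the \emph{loaded} forms that lie neither in $D$ nor in the support of $Z$. This relation is the sum of a nonempty set $\mathcal L$ of triples.

The set $\mathcal L$ contains no triple from the tree of a joint. Indeed, such a triple farthest from the cycle would contribute both of its forms away from the cycle, and one of them is in the support of $Z$. Every joint is in the support of $Z$, so $\mathcal L$ contains all cycle triples or none.

If it contains none, the relation involves a leg that carries a tree. Every such leg is unloaded or lies in $D$. If it contains all, consider a pair used to define $D$. For kind (i), the relation involves both legs. For kinds (ii) and (iii), it involves either the leg or both of its leaves. In each case it involves a form that is unloaded or lies in $D$. This contradiction proves Theorem~\ref{thm:frame}. \qed

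\section{A 44-Addition Lower Bound}\label{sec:final}
\begin{proof}[Proof of Theorem~\ref{thm:main}]
As in \citep{side51}, we reduce modulo 2 and treat the stages separately. Each addition becomes a sum, a copy or zero, so no stage becomes more expensive. By Fact~\ref{fact}, no factor becomes zero.

The $u_k$ span $V$, so the nine free forms of the first stage are a basis. Each new nonzero value in this stage forms a triple with its two operands, and these triples generate all relations among the values. A stage with $L$ additions therefore gives a frame with at most $9+L$ forms. By Theorem~\ref{thm:frame}, $L\ge10$. By cyclic symmetry, computing the $v_k$, or the $w_k$, from any nine starting vectors also takes at least 10 additions.

For the output stage we use the transposition principle \citep{kkb}. Delete copies, zeros and unused gates, and suppose $s$ additions remain. The circuit has $23+s$ nodes and, counting the outputs, $2s+9$ wires. Every node has an outgoing wire. Reversing the wires gives a circuit that computes the $w_k$ from nine matrices, and a node of fan-out $t$ now costs $t-1$ additions. The total is $(2s+9)-(23+s)=s-14$. Hence $s\ge24$, and the program uses at least $10+10+24=44$ additions.
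\end{proof}

\section{Discussion}
Theorem~\ref{thm:main} gives no faster algorithm, and in the standard basis it is weaker than the bound of 50 in \citep{trr}. Because it reduces modulo 2, it does not cover constants such as $1/2$. It does have two consequences for schemes over $\Z$ and $\F$.
\begin{itemize}
\item \textbf{Little remains to be gained in the leading constant.} A stationary recursion with $s$ additions per step uses $(1+s/14)\,n^{\log_3 23}-(s/14)\,n^2$ operations, apart from the basis changes. The best such constant lies between $58/14\approx4.14$ and $65/14\approx4.64$, so the current record is within $11\%$ of being reduced as far as it can go.
\item \textbf{The cheapest possible input stage is known to within one addition.} Sidebottom \citep{side51} found stages with 11 additions, so the minimum is 10 or 11. Excluding 10 would raise the total bound to 47.
\end{itemize}

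\section{Conclusion}
Over $\Z$ and $\F$, the least number of additions in a rank-23 scheme for $3\times3$ multiplication with a free change of basis lies between 44 and 51. The next case for this method is a frame with 19 forms, where a connected incidence graph has two independent cycles. A bound above 47 would have to use the interaction between the three stages.

\appendix
\section*{Appendix}
\section{Verification of the Exceptional Classes}\label{app}
Fact~\ref{fact} gives the number of exceptional classes in each dimension. To identify them, it suffices to exhibit that many inequivalent subspaces whose rank is below the general bound. We write $X=S^\perp$.

\emph{Dimension 5.} If $X$ is a block, Strassen's algorithm on two columns and the naive algorithm on the third use $7+4=11$ products.

\emph{Dimension 3.} If $S$ is a narrow band, the problem is a $2\times3$ by $3\times3$ product up to symmetry. Hopcroft and Kerr \citep{hk} solve it with 15 products.

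\emph{Dimension 4.} The spaces $X_0+\langle e_3\otimes e_3\rangle$ and $X_0+\langle e_1\otimes e_3\rangle$ need at most $11+3$ products each. The second is the hyperplane of the $2\times3$ matrices defined by a form of rank one.

For the third class, take a 15-product algorithm for the $2\times3$ by $3\times3$ product. Following \citep{yang}, flatten its tensor by grouping the row index of $A$ with the entry of $B$, and the column index of $A$ with the entry of the output. The result is an $18\times18$ permutation matrix, to which a product contributes a matrix of rank at most $\rank u_k$. Since $15<18$, some $u_k$ has rank two. On the hyperplane $u_k=0$, 14 products suffice.

The first of these three spaces lies in no wide band. Each of the other two lies in a unique wide band, and they are distinguished by the rank of the defining form. They are therefore inequivalent, and the annihilators of the last two contain a narrow band.

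\end{document}
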